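# A Short Proof of Interior Recovery in Future-Aware Safe Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-aware safe active learning (FA-SAL) admits an input only if its predicted $m$-step rollout has enough safety margin to absorb model error. The main theorem of Park et al. (2026) says that this test is sound and eventually admits every input whose true margin is at least $\epsilon$, with a certification-error radius of order $1/\sqrt{\log t}$. We give a short, self-contained proof with the same hypotheses, explicit radius and rate. It rests on one observation: any large set of rounds contains a *quiet* round, in which neither Gaussian process gains much information. Applied to the rounds in which a state could have been queried, this bounds the uncertainty at that state. Applied to the rounds spent on reference states, it shows that those rounds are rare.

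## 1 Introduction

A learner probing a dynamical system must consider where its inputs lead, since an input that is harmless now may cause a violation several steps later. Park et al. [1] handle this by certifying entire predicted rollouts. A certificate is useful only if it does not reject too much. Their main result, $\epsilon$-interior recovery [1, Theorem 2], shows that the safe inputs it rejects lie in a vanishing boundary layer.

The difficulty is that a rejected rollout is not queried, so its uncertainty must be reduced by other queries. The algorithm makes these in two kinds of rounds, which the original proof treats by different methods. For greedy rounds, it averages acquisition values over two families of comparison rollouts. For reference rounds, it uses a variational formula for the posterior variance and counts visits to each state. This part of the analysis takes seven auxiliary lemmas [1, Lemmas 7–13].

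In this paper, both kinds of rounds are handled by one pigeonhole argument. The contributions are the following.

- We prove interior recovery at full strength (Theorem 2) by applying one statement about quiet rounds twice. Averaging over comparison rollouts, sequentially hallucinated variances, the variational formula and visit counts are not needed.
- We prove everything the argument uses in two short lemmas. Only elementary linear algebra is taken for granted.
- The safety certificate (Theorem 1) and the exclusion of dead-end inputs (Corollary 1) follow along the way.

## 2 Related Work

Safe active learning for time-series models was studied in [2], and propagation of model uncertainty along planned trajectories in [3]. The algorithm and theorems considered here are due to [1], and we know of no other proof of their recovery theorem. Our Lemma 1 is their error recursion, included for completeness. Information-gain bounds drive the exploration guarantees of [4–7]. In particular, [7] uses them to limit the number of trajectories that pass through uncertain states.

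The ingredients of our Lemma 2 are standard: the weight-space form of a Gaussian process [8] and the telescoping log-determinant [9, 10], which [1] also uses. The closest precedents for the quiet round are the elliptical potential count lemma [11, Lemma D.9] and the argument of Iwazaki [12], which selects one round of small variance and compares a design with its subsequences. What we add is that a two-model, trajectory version of this idea suffices for both parts of the recovery theorem.

## 3 Preliminaries

This section restates the setting of [1, Section 3 and Appendix F].

**Time-series model.** A state $x\in\mathcal X$ lists recent outputs and inputs. The transition map $f:\mathcal X\to\mathbb R$ and the safety function $g:\mathcal X\to\mathbb R$ are unknown, and $x$ is safe if $g(x)\ge0$. The shift $\Phi(x,y,u)$ inserts an output $y$ and an input $u$ into $x$ and discards the oldest ones. We fix a horizon $m\ge2$, a finite candidate set $U^{\rm cand}$, and a finite set $D\subset\mathcal X$. All queried states, rollout states and reference states below lie in $D$.

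**Gaussian process models.** Each $q\in\{f,g\}$ is modeled by a Gaussian process with a fixed kernel $k_q$ and noise variance $\sigma_\varepsilon^2>0$. Let $H_t$ list the locations observed before round $t$, including any initial data. Lists may contain repetitions. The posterior has mean $\mu_t^q$ and covariance

$$k_t^q(x,x')=k_q(x,x')-k_q(x,H_t)\big(k_q(H_t,H_t)+\sigma_\varepsilon^2\,\mathrm{Id}\big)^{-1}k_q(H_t,x').\tag{1}$$

Write $\sigma_t^q(x)^2=k_t^q(x,x)$. The information gain of a list $Z$ and the maximal information gain are

$$I_t^q(Z)=\tfrac12\log\det\big(\mathrm{Id}+\sigma_\varepsilon^{-2}k_t^q(Z,Z)\big),\qquad \gamma_N=\max_{q,Z}\ \tfrac12\log\det\big(\mathrm{Id}+\sigma_\varepsilon^{-2}k_q(Z,Z)\big).$$

The maximum is over both models and all lists of at most $mN$ points of $D$. Put $C_\eta=2(\sigma_\varepsilon^2+1)$.

**Assumption 1** (Confidence). *With probability at least $1-\delta$, the following event $\mathcal E$ holds: $|q(x)-\mu_t^q(x)|\le\sqrt{\beta_t^q}\,\sigma_t^q(x)$ for all $q\in\{f,g\}$, $x\in D$ and $t\ge1$.*

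This is an explicit hypothesis of both theorems in [1]. Their further assumptions of sub-Gaussian noise and RKHS membership will not be used. The lower confidence bound on safety is $\ell_t=\mu_t^g-\sqrt{\beta_t^g}\,\sigma_t^g$.

**Rollouts and future safety.** In round $t$, each candidate $u$ determines a next state $\hat x_1=\bar x_1$ and has a full sequence of continuation inputs $v_2,\dots,v_m$. How these inputs are chosen does not matter here. The planned and the noiseless true rollouts are

$$\hat x_{j+1}=\Phi\big(\hat x_j,\mu_t^f(\hat x_j),v_{j+1}\big),\qquad \bar x_{j+1}=\Phi\big(\bar x_j,f(\bar x_j),v_{j+1}\big),\qquad 1\le j<m,$$

where we suppress $t$ and $u$. Set $X_t(u)=(\hat x_1,\dots,\hat x_m)$ and

$$G_t(u)=\min_{1\le j\le m}g(\bar x_j),\qquad U_t^{\rm true}=\{u:G_t(u)\ge0\},\qquad U_{t,\epsilon}^{\rm int}=\{u:G_t(u)\ge\epsilon\}.$$

A candidate is an *$\epsilon$-separated dead-end input* if $g(\bar x_1)\ge\epsilon$ and $G_t(u)\le-\epsilon$.

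**Assumption 2** (Lipschitz regularity). *The functions $f$, $g$ and $\ell_t$ are Lipschitz with fixed constants $L_f$, $L_g$ and $L_\ell$, and*
$$\|\Phi(x,y,u)-\Phi(x',y',u)\|\le L_x\|x-x'\|+L_y|y-y'|.$$

We abbreviate $\Lambda=L_x+L_yL_f$ and $S=\sum_{r=0}^{m-2}\Lambda^r$.

## 4 Future-Aware Safe Active Learning

We now describe the trajectory-query algorithm [1, Algorithm 2], which is the subject of the recovery theorem.

**Recursive error and feasible input set.** The error envelope of a candidate is

$$e_1=0,\qquad e_{j+1}=\Lambda e_j+L_y\sqrt{\beta_t^f}\,\sigma_t^f(\hat x_j).\tag{2}$$

The feasible set $U_{t,m}^{\rm feas}$ consists of the candidates with $\ell_t(\hat x_j)\ge L_\ell e_j$ for all $1\le j\le m$. We call a state *available* in round $t$ if it lies on $X_t(v)$ for some $v\in U_{t,m}^{\rm feas}$.

**Query selection rule.** As in [1, Appendix F], the algorithm uses $\beta_t^f=\beta_t^g=\beta_t:=2\log(|D|\pi^2t^2/(3\delta))$. Define

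$$w_g=2,\qquad w_f=(L_g+L_\ell)L_yS,\qquad W=w_f+w_g,\qquad a_t(u)=\sum_{q\in\{f,g\}}w_q\sqrt{I_t^q(X_t(u))}.$$

The acquisition function of [1, (13)] is $\sqrt{mC_\eta\beta_t}\,a_t$, so it has the same maximizers as $a_t$. Fix reference states $z_1,\dots,z_K$ and let $\tau_t=1/\log(e+t)$.

- If $\sigma_t^q(z_i)\le\tau_t$ for all $q$ and $i$, then $t$ is a *greedy round*, and $u_{t+1}$ maximizes $a_t$ over $U_{t,m}^{\rm feas}$.
- Otherwise $t$ is a *reference round*, and $u_{t+1}$ is any feasible candidate whose planned rollout contains a $z_i$ with $\sigma_t^q(z_i)>\tau_t$ for some $q$.

Both functions are then observed on $Z_t:=X_t(u_{t+1})$, which is appended to $H_t$. Let $n_t$ be the number of greedy rounds before $t$.

**Assumption 3** (Observation condition of [1, Appendix F]). *In every round the feasible set is nonempty, and in every reference round the required candidate exists. Moreover, there are constants $A<\infty$ and $\rho\in(0,1]$ with the following property. Let $u\notin U_{t,m}^{\rm feas}$ satisfy $G_t(u)>0$. Let $x=\hat x_j$ be a state at which its certificate uses model $q$, so that $j\le m$ if $q=g$ and $j<m$ if $q=f$. Then at least one of the following holds:*

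- **(R)** *$k_q(x,\cdot)=\sum_{i=1}^K c_i\,k_q(z_i,\cdot)$ with $\|c\|_2\le A$;*
- **(A)** *$x$ was available in at least $\rho n_t$ greedy rounds before $t$.*

## 5 Theoretical Results

The first result says that the certificate is sound. It does not depend on the selection rule or on the schedule of confidence parameters.

**Theorem 1** (Certified safety; [1, Theorem 1]). *Under Assumptions 1 and 2, on $\mathcal E$, every $u\in U_{t,m}^{\rm feas}$ satisfies $g(\bar x_j)\ge\ell_t(\bar x_j)\ge0$ for $1\le j\le m$. A sufficient condition for feasibility is that $\ell_t(\hat x_1)\ge0$ and*
$$\ell_t(\hat x_j)\ge L_\ell L_yS\sqrt{\beta_t^f}\,\max_{i<m}\sigma_t^f(\hat x_i),\qquad 2\le j\le m.$$

Appendix A contains the proof. For the main theorem, let $r_t=2A\sqrt K\max_{q,i}\sigma_t^q(z_i)$ and define the certification-error radius

$$\epsilon_t(\delta)=W\sqrt{\beta_t}\left(\frac{r_t}{2}+2\sqrt{\frac{mC_\eta\gamma_t}{\rho n_t}}\right),\tag{3}$$

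with $\epsilon_t(\delta)=\infty$ if $n_t=0$. This is exactly the radius in [1, (122)].

**Theorem 2** ($\epsilon$-interior recovery; [1, Theorem 2]). *Run the algorithm of Section 4 under Assumptions 1–3, with $k_f(x,x),k_g(x,x)\le1$. Then $\epsilon_t(\delta)=O(1/\sqrt{\log t})$, uniformly over observation histories. Hence each $\epsilon>0$ has a finite $t^*$ such that $\epsilon_t(\delta)\le\epsilon$ for all $t\ge t^*$.*

*With probability at least $1-\delta$, for all $\epsilon>0$ and all $t$ with $\epsilon_t(\delta)\le\epsilon$, and so for all $t\ge t^*$,*
$$U_{t,\epsilon}^{\rm int}\subseteq U_{t,m}^{\rm feas}\subseteq U_t^{\rm true},\qquad U_t^{\rm true}\setminus U_{t,m}^{\rm feas}\subseteq\{u:0\le G_t(u)<\epsilon\}.\tag{4}$$

Appendix B contains the proof, which can be summarized as follows. A candidate with a large true margin is rejected only if some state on its planned rollout is uncertain. Under (R), the reference states control this uncertainty. Under (A), the state was available in some quiet greedy round. Even the best rollout was uninformative in that round, so the state was already well known. Finally, a reference round always queries an uncertain state and cannot be very quiet, so there are few such rounds.

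**Corollary 1** (Dead-end exclusion; [1, Corollary 1]). *Under Assumptions 1 and 2, with probability at least $1-\delta$, no $\epsilon$-separated dead-end input with $\epsilon>0$ is feasible or selected in any round.*

Appendix C contains the proof.

**Remark 1** (Comparison with the original proof). Both proofs use the error recursion, monotonicity of the variance, a telescoping determinant, and the triangle inequality in case (R). They differ in the following steps.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Bound the margin of a rejected input | Compare true and certified scores, (103)–(119) | Inspect one failed test, (5) |
| Bound variance by information | Hallucinate observations sequentially and reorder the path (Lemmas 10, 11) | Use $\det(\mathrm{Id}+M)\ge1+\operatorname{tr}M$ |
| Use past availability | Average over two families of rollouts and apply Cauchy–Schwarz across rounds (Lemmas 9, 12) | Take one quiet round |
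| Count reference rounds | Use a variational formula, count visits and assign rounds to states (Lemma 13) | Take one quiet round |

Our count of reference rounds is $O(\log^3t)$, against $O(\log^2t)$ in [1]. The theorem needs only $o(t)$, so its statement is unaffected.

## 6 Conclusion

Interior recovery for FA-SAL follows from a Lipschitz recursion and the existence of quiet rounds. The same pigeonhole statement controls the greedy and the reference rounds, and it yields the original radius and rate.

**Limitations.** We have simplified the proof without weakening its substantive hypotheses. As in [1], the confidence event and the observation condition are assumed, the domain is finite, and the kernels and Lipschitz constants are fixed. Safety refers to the noiseless true rollout.

## References

[1] H. Park, W. Jung, D. Yoon, S. Hong, K. Lee, and K. Lee. Safe active learning with future viability guarantees in time-series models. *NeurIPS*, 2026.

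[2] C. Zimmer, M. Meister, and D. Nguyen-Tuong. Safe active learning for time-series modeling with Gaussian processes. *NeurIPS*, 2018.

[3] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause. Learning-based model predictive control for safe exploration. arXiv:1803.08287, 2018.

[4] Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[5] A. Bottero, C. Luis, J. Vinogradska, F. Berkenkamp, and J. Peters. Information-theoretic safe exploration with Gaussian processes. *NeurIPS*, 2022.

[6] J. Hübotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: Theory and applications. *NeurIPS*, 2024.

[7] M. Prajapat, J. Köhler, M. Zeilinger, and A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.

[8] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

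[9] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[10] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[11] H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

[12] S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025. arXiv:2502.19006.

## A Proof for Theorem 1

*Proof of Theorem 1.* On $\mathcal E$, Lemma 1 below gives, for every feasible candidate,
$$g(\bar x_j)\ge\ell_t(\bar x_j)\ge\ell_t(\hat x_j)-L_\ell e_j\ge0.$$
The sufficient condition follows from $e_1=0$ and the upper bound on $e_j$ in the same lemma. ∎

### A.1 Auxiliary lemma for Theorem 1

**Lemma 1** (Rollout error). *For $1\le j\le m$, we have $e_j\le L_yS\sqrt{\beta_t^f}\max_{i<m}\sigma_t^f(\hat x_i)$. On $\mathcal E$, we also have $\|\bar x_j-\hat x_j\|\le e_j$.*

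*Proof.* By (2), $e_j=L_y\sqrt{\beta_t^f}\sum_{i<j}\Lambda^{j-1-i}\sigma_t^f(\hat x_i)$, which gives the first claim. The second holds for $j=1$. If it holds for some $j<m$, then
$$\|\bar x_{j+1}-\hat x_{j+1}\|\le L_xe_j+L_y|f(\bar x_j)-\mu_t^f(\hat x_j)|\le L_xe_j+L_y\Big(L_fe_j+\sqrt{\beta_t^f}\,\sigma_t^f(\hat x_j)\Big)=e_{j+1}.\qquad∎$$

## B Proof for Theorem 2

*Proof of Theorem 2.* Fix an observation history. The argument is deterministic and uses Lemma 2 below.

**The inclusions.** Suppose that $\mathcal E$ holds and $\epsilon_t(\delta)\le\epsilon$, so that $n_t\ge1$. Theorem 1 gives $U_{t,m}^{\rm feas}\subseteq U_t^{\rm true}$. For the rest of (4), it suffices to show that every rejected candidate $u$ with $G_t(u)>0$ has $G_t(u)<\epsilon_t(\delta)$.

Such a candidate fails the test at some step $j$, meaning that $\ell_t(\hat x_j)<L_\ell e_j$. Let $x_g=\hat x_j$, and let $x_f$ maximize $\sigma_t^f$ over $\hat x_1,\dots,\hat x_{m-1}$. By Lemma 1 and $\mathcal E$,

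$$\begin{aligned}G_t(u)\le g(\hat x_j)+L_ge_j&\le\ell_t(\hat x_j)+2\sqrt{\beta_t}\,\sigma_t^g(x_g)+L_ge_j\\&<2\sqrt{\beta_t}\,\sigma_t^g(x_g)+(L_g+L_\ell)e_j\ \le\ \sqrt{\beta_t}\sum_{q\in\{f,g\}}w_q\,\sigma_t^q(x_q).\end{aligned}\tag{5}$$

Fix $q$ and apply Assumption 3 to $x_q$. In case (R), Lemma 2(i) and $\|c\|_1\le A\sqrt K$ give $w_q\sigma_t^q(x_q)\le w_qr_t/2$.

In case (A), the state $x_q$ was available in $N$ greedy rounds before $t$, where $0<\rho n_t\le N<t$. Let $s$ be a quiet round among them, as in Lemma 2(iii), and choose $v\in U_{s,m}^{\rm feas}$ with $x_q\in X_s(v)$. Then

$$w_q\sigma_t^q(x_q)\le\sqrt{C_\eta}\,a_s(v)\le\sqrt{C_\eta}\,a_s(u_{s+1})\le W\sqrt{\frac{2C_\eta\gamma_N}{N}}\le W\sqrt{\frac{mC_\eta\gamma_t}{\rho n_t}}.\tag{6}$$

The first three inequalities use, in order, Lemma 2(ii), the greedy rule and the quietness of $s$. The last uses $m\ge2$, $\gamma_N\le\gamma_t$ and $N\ge\rho n_t$.

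In either case, $w_q\sigma_t^q(x_q)\le w_qr_t/2+W\sqrt{mC_\eta\gamma_t/(\rho n_t)}$. Adding this for $q=f$ and $q=g$ in (5) gives $G_t(u)<\epsilon_t(\delta)$.

**The rate.** A Gram matrix of at most $mt$ points of $D$ has rank at most $|D|$ and trace at most $mt$. Hence $\gamma_t\le\frac{|D|}2\log(1+mt/\sigma_\varepsilon^2)=O(\log t)$.

Now let $N=t-1-n_t$ be the number of reference rounds before $t$. If $N\ge1$, let $s$ be a quiet round among them. Its rollout $Z_s$ contains a $z_i$ with $\sigma_s^q(z_i)>\tau_s\ge\tau_t$ for some $q$. By Lemma 2(ii),

$$\tau_t^2<\sigma_s^q(z_i)^2\le C_\eta I_s^q(Z_s)\le\frac{2C_\eta\gamma_t}{N}.\tag{7}$$

Thus $N\le2C_\eta\gamma_t/\tau_t^2=O(\log^3t)$, and $n_t\ge t/2$ for large $t$. The last greedy round before $t$ has index at least $n_t$. The threshold test passed in that round, and variances never increase, so $r_t\le2A\sqrt K\,\tau_{n_t}=O(1/\log t)$. Since $\beta_t=O(\log t)$, (3) gives

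$$\epsilon_t(\delta)=O\left(\sqrt{\log t}\,\Big(\frac1{\log t}+\sqrt{\frac{\log t}{t}}\Big)\right)=O\Big(\frac1{\sqrt{\log t}}\Big).$$

None of the constants or thresholds depends on the history. ∎

### B.1 Auxiliary lemma for Theorem 2

**Lemma 2** (Variance and quiet rounds). *Suppose that $k_q(x,x)\le1$ for $q\in\{f,g\}$. For every history, both models, and all $x\in D$ and lists $Z$ in $D$, the following hold.*

*(i) If $k_q(x,\cdot)=\sum_ic_ik_q(z_i,\cdot)$, then $\sigma_t^q(x)\le\sum_i|c_i|\,\sigma_t^q(z_i)$.*

*(ii) If $s\le t$ and $x\in Z$, then $\sigma_t^q(x)^2\le\sigma_s^q(x)^2\le C_\eta I_s^q(Z)$.*

*(iii) Every set of $N\ge1$ rounds contains a round $s$, called quiet, with $I_s^f(Z_s)+I_s^g(Z_s)\le2\gamma_N/N$.*

*Proof.* Fix $q$ and drop it from the notation. On the finite set consisting of $D$ and the initial locations, factor the kernel as $k(x,x')=\phi(x)^\top\phi(x')$ with finite-dimensional vectors $\phi(x)$. For a list $Z$, let $F_Z$ have columns $\phi(z)/\sigma_\varepsilon$ for $z\in Z$, and put $V(Z)=\mathrm{Id}+F_ZF_Z^\top$. The identity $(\mathrm{Id}+FF^\top)^{-1}=\mathrm{Id}-F(\mathrm{Id}+F^\top F)^{-1}F^\top$ turns (1) into

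$$k_t(x,x')=\phi(x)^\top V(H_t)^{-1}\phi(x').\tag{8}$$

Adding points to a list increases $V$, and therefore decreases $V^{-1}$, in the semidefinite order.

(i) The vector $\phi(x)-\sum_ic_i\phi(z_i)$ is orthogonal to $\phi(x)$ and to every $\phi(z_i)$, so it is zero. Apply the triangle inequality to $\sigma_t(x)=\|V(H_t)^{-1/2}\phi(x)\|_2$.

(ii) By (8), $\sigma_t(x)^2\le\sigma_s(x)^2\le k(x,x)\le1$. We have $\det(\mathrm{Id}+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and $\log(1+b)\ge b/(1+b)$ for $b\ge0$. Therefore
$$2I_s(Z)\ge\log\Big(1+\frac{\sigma_s(x)^2}{\sigma_\varepsilon^2}\Big)\ge\frac{\sigma_s(x)^2}{\sigma_\varepsilon^2+1}.$$

(iii) Let the rounds be $s_1<\dots<s_N$. Let $Y_i$ be the concatenation of $Z_{s_1},\dots,Z_{s_i}$, with $Y_0$ empty. Then $Y_{i-1}$ is a sublist of $H_{s_i}$. Writing $F=F_{Z_{s_i}}$, and using (8) and $\det(\mathrm{Id}+PQ)=\det(\mathrm{Id}+QP)$, we obtain
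$$2I_{s_i}(Z_{s_i})\le\log\det\big(\mathrm{Id}+F^\top V(Y_{i-1})^{-1}F\big)=\log\det V(Y_i)-\log\det V(Y_{i-1}).$$
The right-hand sides sum to $\log\det V(Y_N)=\log\det(\mathrm{Id}+\sigma_\varepsilon^{-2}k(Y_N,Y_N))\le2\gamma_N$. Each model therefore gains at most $\gamma_N$ over these rounds, and the two together gain at most $2\gamma_N$. Take $s$ to be the round with the smallest combined gain. ∎

## C Proof of Corollary 1

*Proof.* An $\epsilon$-separated dead-end input has $G_t(u)\le-\epsilon<0$. On $\mathcal E$, Theorem 1 shows that it is not feasible, and both kinds of rounds select only feasible candidates. ∎
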